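\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\def\eps{\epsilon}
\def\P{{\bf P}}
\def\E{{\bf E}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cT{\mathcal{T}}

\title{A Linear Arrow Theorem Without Unanimity\\ for Many Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mossel determined all constitutions on strict preferences that satisfy Transitivity and Independence of Irrelevant Alternatives (IIA). We ask how much of his characterization survives when both axioms may fail on a fraction of the pairs of alternatives. Let the voters rank $k$ alternatives independently and uniformly, and measure distance by the expected fraction of pairs decided differently. We prove that a constitution at distance $\eps\geq 1/k$ from Mossel's family is at distance at least $c\eps$ from the transitive constitutions or from the IIA constitutions. The constant $c>0$ depends neither on $k$ nor on the number of voters. For smaller $\eps$ the bound becomes $ck^2\eps^3$, and examples show that this is optimal up to a factor of order $\sqrt{\log(2/(k\eps))}$. For every IIA constitution we also determine the probability that a random triple is cyclic, up to a constant factor and an additive $O(1/k^2)$. The proofs combine Keller's theorem for three alternatives with random pivoting and hypercontractivity.
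\end{abstract}

\section{Introduction}
Arrow's theorem~\cite{Arrow} says that on three or more alternatives only a dictator can satisfy Transitivity, IIA and Unanimity. Wilson~\cite{Wilson} studied what happens without Unanimity, and Mossel~\cite{Mossel09} gave a complete answer for strict preferences. This paper is about the robustness of that answer when the number of alternatives is large.

Let $A$ be a set of $k\geq 3$ alternatives. Each of $n\geq 1$ voters ranks $A$ without ties, and the list $\sigma=(\sigma(1),\ldots,\sigma(n))$ of their rankings is a {\em profile}. A {\em constitution} $F$ assigns to each profile a tournament $F(\sigma)$ on $A$, that is, a winner for every pair. We use the following properties.
\begin{itemize}
\item {\em Transitivity.} Every outcome $F(\sigma)$ is a ranking. We write $\cT$ for the set of these constitutions.
\item {\em IIA.} For every pair, the winner is a function of the voters' preferences on that pair. We write $\cI$ for the set of these constitutions.
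\item {\em Dictatorship.} $F$ is a {\em dictator} on $B\subseteq A$ if there is a voter $i$ such that on $B$ the outcome is always $\sigma(i)$, or is always the reverse of $\sigma(i)$.
\end{itemize}
Put $\cF=\cI\cap\cT$.

\begin{Theorem}[Mossel~\cite{Mossel09}]\label{thm:mossel}
A constitution $G$ belongs to $\cF$ if and only if $A$ splits into {\em tiers} $A_1,\ldots,A_r$ as follows. For $s<s'$, all of $A_s$ is always above all of $A_{s'}$. On each tier of size at least three, $G$ is a dictator. On each tier of size two, $G$ is a non-constant function of the preferences on that pair.
\end{Theorem}

Throughout the paper the voters' rankings are {\em independent and uniform}. For a pair $X$ of alternatives, let $d_X(F,G)$ be the probability that $F$ and $G$ decide $X$ differently, and let
\[
d(F,G)=\binom k2^{-1}\sum_X d_X(F,G).
\]
This is the expected normalized Kendall distance between the two outcomes. The distance to a set of constitutions is the minimum over the set.

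The distances to $\cT$ and $\cI$ measure the failure of the two axioms. The number $d(F,\cT)$ is the expected fraction of pairs that must be reversed to turn the outcome into a ranking, where the repair may depend on the whole profile. The number $d(F,\cI)$ is, within a factor of two, the probability that the winner of a random pair changes when the profile is redrawn with all preferences on that pair held fixed.

Our first result says that, down to the scale $1/k$, the distance to $\cF$ is proportional to the failure of the axioms. In all statements $c_0$ and $C$ denote positive absolute constants, independent of $n$ and $k$, whose values may change between occurrences.

\begin{Theorem}\label{thm:linear}
Let $F$ be any constitution on $k\geq3$ alternatives and let $\eps=d(F,\cF)$. Then
\[
c_0\min\{\eps,\,k^2\eps^3\}\;\leq\; d(F,\cI)+d(F,\cT)\;\leq\;2\eps .
\]
\end{Theorem}

For example, suppose that $F$ satisfies IIA and $\eps\geq1/k$. Repairing each outcome separately, in the best possible way, then saves only a constant factor over replacing $F$ by one fixed constitution from Theorem~\ref{thm:mossel}.

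Next we consider the probability $\delta(F)$ that a uniformly chosen triple of alternatives is cyclic in $F(\sigma)$. This is governed by a weighted distance. For $G\in\cF$ and a pair $X$, let $\ell_G(X)$ be the total size of the tiers of $G$ from the first one that meets $X$ to the last one that meets $X$, inclusive. Put
\[
\lambda(F)=\min_{G\in\cF}\ \binom k2^{-1}\sum_X \frac{\ell_G(X)}{k}\,d_X(F,G).
\]

\begin{Theorem}\label{thm:triples}
Let $F$ satisfy IIA, and let $\lambda=\lambda(F)$ and $\eps=d(F,\cF)$. Then
\[
c_0\min\{\lambda,\,k^4\lambda^3\}\leq\delta(F)\leq27\lambda
\qquad\mbox{and}\qquad
\delta(F)\geq c_0\min\{\eps^2,\,k\eps^3\}.
\]
\end{Theorem}

Thus $\delta(F)$ is of order $\lambda(F)$ for every IIA constitution with $\lambda(F)\geq1/k^2$. When $k\eps$ is large, the paradoxes are moreover present at almost every profile.

\begin{Theorem}\label{thm:typical}
Let $F$ satisfy IIA and suppose that $\eps=d(F,\cF)\geq1/k$. With probability at least $1-e^{-c_0\eps k}$, the outcome $F(\sigma)$ contains at least $c_0\eps k^2$ cyclic triples, no two of which share a pair.
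\end{Theorem}

Finally, we show how far these bounds can be improved.

\begin{Theorem}\label{thm:examples}
For every $k\geq3$ and $0<\eps\leq1/20$ there are $n$ and an IIA constitution $F$ on $n$ voters with $d(F,\cF)\geq\eps$ and the following properties.
\begin{itemize}
\item If $k\eps\geq1/20$, then $d(F,\cT)\leq C\eps$ and $\delta(F)\leq C\eps^2$.
\item If $k\eps<1/20$, then
\[
d(F,\cT)\leq Ck^2\eps^3\sqrt{\log\tfrac1{k\eps}}
\qquad\mbox{and}\qquad
\delta(F)\leq Ck\eps^3\sqrt{\log\tfrac1{k\eps}}.
\]
\end{itemize}
\end{Theorem}

So the lower bounds in terms of $\eps$ in Theorems~\ref{thm:linear} and~\ref{thm:triples} are sharp up to a constant when $1/(20k)\leq\eps\leq1/20$, and up to the logarithmic factor for smaller $\eps$. In particular, no linear bound holds when $k\eps\to0$.

We compare these statements with earlier work.
\begin{itemize}
\item
Kalai~\cite{Kalai} proved a linear stability theorem for neutral constitutions on three alternatives. Keller~\cite{Keller10} showed that linearity fails without neutrality. By Theorem~\ref{thm:linear}, this failure is confined to distances below the order $1/k$.

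\item
Mossel~\cite{Mossel12} proved the first stability theorem for the full family $\cF$, and it was extended to non-uniform voters in~\cite{MOS}. The strongest general bound we know of is Keller's~\cite{Keller12}. It says that if an IIA constitution differs from each member of $\cF$ on at least an $\eps$ fraction of the profiles, then its outcome is non-transitive with probability at least $c_0(\eps/k^2)^3$. Here one wrong pair spoils an entire profile, so the statement does not distinguish a few cycles from many. Applied as stated in our setting, it gives $d(F,\cT)\geq c_0\eps^3/k^8$ and $\delta(F)\geq c_0\eps^3/k^9$. For $\eps\geq1/k$ we obtain $c_0\eps$ and $c_0\eps^2$.

\item
Falik and Friedgut~\cite{FF} keep Transitivity and relax a different independence axiom. Their bound is linear, with a factor $k^8$. Filmus~\cite{Filmus} extends the exact characterization on three alternatives to other predicates. For constitutions that ignore the voters, the inequality $\delta(F)\geq c_0\eps^2$ is a result on tournaments due to Fox and Sudakov~\cite{FS}.

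\item
Several of our tools are borrowed. We use the case $k=3$ of Keller's theorem as a black box. The use of hypercontractivity to bound the overlap of two errors, and the threshold rule in our second example, also come from~\cite{Keller12}. The pivoting procedure and its unweighted analysis adapt those of Ailon, Charikar and Newman~\cite{ACN}. Lemma~\ref{lem:displace} is in the spirit of the analysis of Quicksort by Ailon and Mohri~\cite{AM}.
\end{itemize}

\section{Proof of the Lower Bounds}
The proof has three steps. We first prove two inequalities for three alternatives. We then use random pivots to find tiers that describe most pairs up to a small constant error. Finally we show that the remaining errors have a small sum. The reason is that the error on a distant pair is bounded by a paradox probability plus the {\em cubes} of two other errors, and the cubes can be absorbed.

\subsection{Preliminaries}
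Let $x^{a>b}\in\{-1,1\}^n$ have $i$th coordinate $1$ exactly when voter $i$ prefers $a$ to $b$. An IIA constitution is given by functions $f^{a>b}:\{-1,1\}^n\to\{-1,1\}$, where $a$ beats $b$ when $f^{a>b}(x^{a>b})=1$. The distance between two such functions is the probability that they differ. We call the functions $\pm1$ and $\pm x_i$ {\em simple}. Distinct simple functions are at distance at least $1/2$.

By Theorem~\ref{thm:mossel}, a member of $\cF$ on three alternatives is a dictator, or keeps one alternative always at the top, or keeps one always at the bottom. We need three further known results.

\begin{Theorem}[Keller~{\cite[Theorem 1.3]{Keller12}}, with $k=3$]\label{thm:keller}
There is an absolute constant $K$ such that the following holds for all $n$. If an IIA constitution $F$ on three alternatives is cyclic with probability $p$, then some transitive IIA constitution $G'$ satisfies $\P[F(\sigma)\neq G'(\sigma)]\leq Kp^{1/3}$.
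\end{Theorem}

\begin{Proposition}[Bonami--Beckner; see~{\cite[Proposition 2.8]{Keller12}}]\label{prop:hyper}
Let $(x_i,y_i)$, $1\leq i\leq m$, be independent pairs of uniform signs with $\E[x_iy_i]=1/3$. For all $U,V\subseteq\{-1,1\}^m$,
\[
\P[x\in U,\ y\in V]\leq\big(\P[x\in U]\,\P[y\in V]\big)^{3/4}.
\]
\end{Proposition}

\begin{Proposition}[McDiarmid and Reed~\cite{MR}]\label{prop:MR}
Let $Z\geq0$ be a bounded measurable function of finitely many independent variables, and for each $i$ let $Z_i$ be a function of all of them except the $i$th. Suppose that $0\leq Z-Z_i\leq1$ and $\sum_i(Z-Z_i)\leq3Z$ always hold. Then for $u>0$,
\[
\P[Z\leq\E Z-u]\leq\exp\Big(-\frac{u^2}{2(3\E Z+u/3)}\Big).
\]
\end{Proposition}

\subsection{Three Alternatives}
In this subsection $F$ is an IIA constitution on $\{a,b,c\}$ that is cyclic with probability $p$.

\begin{Lemma}\label{lem:middle}
Let $G$ be a transitive IIA constitution on $\{a,b,c\}$ that depends on no voter other than $i$. Suppose that for each $\xi\in\{-1,1\}$, voter $i$ has a ranking with $x_i^{a>c}=\xi$ at which $G$ puts $b$ in the middle. Write $e_X=d_X(F,G)$. Then
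\[
e_{ac}\leq12p+2^{11}\big(e_{ab}^3+e_{bc}^3\big).
\]
\end{Lemma}

\begin{proof}
Let $E_X$ be the event that $F$ and $G$ disagree on $X$. It depends only on the preferences on $X$. Choose $\xi$ so that $q=\P[E_{ac}\mid x_i^{a>c}=\xi]\geq e_{ac}$, and condition on the corresponding ranking of voter $i$.

Under this conditioning $E_{ac}$ has probability $q$, and a cycle has probability at most $6p$. Each of $E_{ab}$ and $E_{bc}$ has probability at most $2m$, where $m=\max\{e_{ab},e_{bc}\}$. Since $G$ puts $b$ in the middle, $F$ is cyclic whenever $E_{ac}$ occurs and the other two events do not.

For every other voter $j$, the sign $x_j^{a>c}$ has correlation $1/3$ with each of $x_j^{a>b}$ and $x_j^{b>c}$. Proposition~\ref{prop:hyper} therefore gives
\[
q\leq6p+2q^{3/4}(2m)^{3/4}.
\]
If $q>12p$, then $q^{1/4}\leq4(2m)^{3/4}$, that is, $q\leq2^{11}m^3$.
\end{proof}

\begin{Lemma}\label{lem:rigid}
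Suppose that $f^{a>c}$ is at distance $e\leq1/4$ from a simple function. Suppose also that $b$ beats both $a$ and $c$ with probability at most $1-e$, and loses to both with probability at most $1-e$. Then $e^3\leq K^3p$.
\end{Lemma}

\begin{proof}
Otherwise Theorem~\ref{thm:keller} gives $G'$ with $\P[F\neq G']<e$. The distance between the function used by $G'$ on $\{a,c\}$ and the given simple function lies strictly between $0$ and $1/2$, so the former is not simple. Hence $G'$ is not a dictator, and it keeps neither $a$ nor $c$ always at the top or always at the bottom. It must therefore do so with $b$. Then $F$ puts $b$ in that position with probability greater than $1-e$, a contradiction.
\end{proof}

\subsection{Finding the Tiers}\label{sec:tiers}
In this subsection and the next, $F$ is a fixed IIA constitution on $A$. For a triple $t$, let $p_t$ be the probability that $t$ is cyclic. A {\em cover} is a system of weights $w_X\geq0$ on the pairs such that
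\begin{equation}\label{eq:cover}
p_t\leq\sum_{X\subset t}w_X\qquad\mbox{for every triple }t.
\end{equation}
Fix a cover and put
\[
W_0=\sum_Xw_X,\qquad W_1=\sum_tp_t,\qquad\theta=2^{-10},\qquad\tau=(\theta/K)^3.
\]

Draw an {\em arrow} $a\to b$ if $a$ beats $b$ with probability at least $1-\theta$. Give $\{a,b\}$ the {\em label} $(i,s)$, where $s=\pm1$, if $f^{a>b}$ is within distance $\theta$ of $sx_i$. This condition is symmetric in $a$ and $b$. Each pair has one arrow, or one label, or neither.

Call a triple {\em good} if one of its members has arrows to both of the others, or one has arrows from both of the others, or its three pairs have the same label. Otherwise call it {\em bad}. Theorems~\ref{thm:mossel} and~\ref{thm:keller} give
\begin{equation}\label{eq:bad}
p_t\geq\tau\qquad\mbox{for every bad triple }t.
\end{equation}

The following random procedure splits a set $S$ into an ordered list of {\em blocks}. If $S$ is empty it returns the empty list. Otherwise it chooses a uniform {\em pivot} $v\in S$ and sets
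\[
S_v^+=\{u\in S:u\to v\},\quad S_v^-=\{u\in S:v\to u\},\quad S_v^0=S\setminus(S_v^+\cup S_v^-).
\]
It calls itself on $S_v^+$ and $S_v^-$ with fresh randomness. It returns the blocks of $S_v^+$, then the single block $S_v^0$, then the blocks of $S_v^-$. If $|S_v^0|\geq3$, this block receives a most frequent label among the pairs $\{v,u\}\subset S_v^0$, or an arbitrary label if none of these pairs has one.

Run the procedure on $A$. A pair is {\em wrong} in either of two cases:
\begin{itemize}
\item its members lie in different blocks, and it has no arrow from the earlier member to the later one;
\item it lies in a block of size at least three, and it does not have the label of that block.
\end{itemize}
For a nonempty set $X$, let $\ell(X)$ be the total size of the blocks from the first one that meets $X$ to the last one that meets $X$, inclusive. For $j=0,1$ put
\[
M_j=\sum_{X\ \mathrm{wrong}}\ell(X)^j .
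\]

\begin{Proposition}\label{prop:pivot}
Some outcome of the procedure satisfies $M_j\leq135\,W_j/\tau$ for both $j=0$ and $j=1$.
\end{Proposition}

For nonempty $X\subseteq S$, say that $v\in S$ {\em breaks} $X$ if $X$ is contained in neither $S_v^+$ nor $S_v^-$. Let $\beta_S(X)$ be the number of such $v$, and let $\pi(S)$ be the probability that a call on $S$ is made. Among the calls that contain $X$, exactly one has a pivot that breaks $X$. Therefore
\begin{equation}\label{eq:break}
\sum_{S\supseteq X}\frac{\pi(S)}{|S|}\,\beta_S(X)=1 .
\end{equation}
The same identity holds when the procedure starts from any other set containing $X$. We will use two lemmas.

\begin{Lemma}\label{lem:charge}
Consider a call on $S$ with pivot $v$. Each wrong pair $X\subseteq S$ broken by $v$ can be charged to a bad triple $t$ with $v\in t\subseteq S$ and $\ell(X)\leq\ell(t)$, so that no triple is charged more than three times.
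\end{Lemma}

\begin{proof}
First let $X=\{a,b\}$ have its members in two different sets among $S_v^+,S_v^0,S_v^-$, with $a$ in the earlier one. If $v\in X$, then $a\to b$ and $X$ is not wrong. If $v\notin X$, then in each of the three possible cases the triple $\{v,a,b\}$ can be good only if $a\to b$. So we may charge a wrong $X$ to $X\cup\{v\}$.

It remains to consider pairs inside $S_v^0$, and we may assume that $m=|S_v^0|-1\geq2$. Let $h$ be the number of bad triples in $S_v^0$ that contain $v$. None of these has been charged so far, and $\ell$ is constant on the nonempty subsets of $S_v^0$. It is thus enough to show that $S_v^0$ contains at most $3h$ wrong pairs. Note that a triple in $S_v^0$ containing $v$ is good only if its three pairs have the same label.

If no pair $\{v,u\}\subset S_v^0$ has a label, then $h=\binom m2$, and $S_v^0$ contains only $\binom{m+1}2\leq3h$ pairs.

Otherwise divide $S_v^0\setminus\{v\}$ into classes according to the label of $\{v,u\}$, putting each $u$ for which there is no label in a class of its own. Let $m_1$ be the size of the class of the chosen label, and let $m_2,m_3,\ldots\leq m_1$ be the other sizes. A wrong pair either forms a bad triple with $v$, or is contained in the union of $\{v\}$ and one of the other classes. There are at most $h$ pairs of the first kind. The number of the second kind is at most
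\[
\sum_{r\geq2}\binom{m_r+1}2\leq m_1\sum_{r\geq2}m_r\leq h,
\]
since two elements of different classes form a bad triple with $v$.
\end{proof}

\begin{Lemma}\label{lem:displace}
Run the procedure on a set $R$ and fix $a\in R$. Let $R_a$ be the set of $u\in R$, including $a$ itself, for which $u\to a$ does not hold. The expected number of alternatives in the block of $a$ or in later blocks is at most $2|R_a|$. The same holds with the arrows and the order of the blocks reversed.
\end{Lemma}

\begin{proof}
At most $|R_a|$ of the alternatives counted belong to $R_a$. Let $z$ be any other one, so that $z\to a$. Consider the call $S$ whose pivot $u$ breaks $\{a,z\}$. Since $z$ does not end in an earlier block than $a$, we have $a\notin S_u^-$ and $z\notin S_u^+$.

The first fact says that $u\in R_a$. The second says that $u\notin S_z^-$. As $a\in S_z^-$, it follows that $z$ is one of the $\beta_S(\{a,u\})$ elements that break $\{a,u\}$. By~(\ref{eq:break}), the expected number of such $z$ is at most
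\[
\sum_{u\in R_a}\ \sum_{S\supseteq\{a,u\}}\frac{\pi(S)}{|S|}\,\beta_S(\{a,u\})=|R_a| .
\]
The reversed statement follows by symmetry.
\end{proof}

We can now prove Proposition~\ref{prop:pivot}.
\begin{proof}
For a triple $t$ put $y_t=\sum_{S\supseteq t}\pi(S)/|S|$. There are three choices of a pivot in $t$, so Lemma~\ref{lem:charge} gives $\E M_0\leq9\sum_{t\ \mathrm{bad}}y_t$. If $X$ is a pair and $X\cup\{v\}$ is a bad triple, then $v$ breaks $X$. Hence~(\ref{eq:break}) gives $\sum_{t\supset X,\ t\ \mathrm{bad}}y_t\leq1$. Using~(\ref{eq:cover}) and~(\ref{eq:bad}), we obtain
\[
\E M_0\leq\frac9\tau\sum_{t\ \mathrm{bad}}y_t\sum_{X\subset t}w_X\leq\frac{9W_0}\tau .
\]

To bound $M_1$, condition on a call on $S\supseteq t$ with pivot $v\in t$. We claim that the conditional expectation of $\ell(t)$ is at most $5\beta_S(t)$. The alternatives counted by $\ell(t)$ are of three kinds.
\begin{itemize}
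\item The elements of $S_v^0$. Each $u\in S_v^0$ breaks $t$, because $v\in S_u^0$. So there are at most $\beta_S(t)$ of them.
\item For some $a\in t\cap S_v^+$, the elements of $R=S_v^+$ that end in the block of $a$ or later. Each $u\in R_a$ breaks $t$, because $v\in S_u^-$ and $a\notin S_u^-$. By Lemma~\ref{lem:displace}, each such $a$ contributes at most $2\beta_S(t)$ in expectation.
\item For some $a\in t\cap S_v^-$, the elements of $S_v^-$ that end in the block of $a$ or earlier. The same bound applies.
\end{itemize}
There are at most two choices of $a$ in total, and the claim follows. By Lemma~\ref{lem:charge}, (\ref{eq:break}) and~(\ref{eq:bad}),
\[
\E M_1\leq3\sum_{t\ \mathrm{bad}}\ \sum_{S\supseteq t}\frac{3\pi(S)}{|S|}\cdot5\beta_S(t)
=45\,\#\{\mbox{bad triples}\}\leq\frac{45W_1}\tau .
\]
By Markov's inequality, some outcome has both $M_0\leq3\E M_0$ and $M_1\leq3\E M_1$.
\end{proof}

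\subsection{Summing the Small Errors}
Fix the outcome given by Proposition~\ref{prop:pivot}. Number the alternatives $1,\ldots,k$ so that the blocks, in their order, are consecutive intervals. The words ``block'' and ``wrong'' and the function $\ell$ will always refer to this outcome. Note that $|a-c|<\ell(\{a,c\})$, so for every real $m>0$,
\begin{equation}\label{eq:count}
\mbox{at most $km$ pairs $X$ satisfy $\ell(X)\leq m$.}
\end{equation}

Call $\{a,a+1\}$ a {\em link} if $\{a\}$ and $\{a+1\}$ are both blocks. Its {\em weight} is the probability that $a+1$ beats $a$ under $F$. Go through the links in order of decreasing weight, and {\em select} each link that is disjoint from all links selected before it. Every link that is not selected then meets a selected link of at least the same weight.

Define a constitution $G$ as follows.
\begin{itemize}
\item On a block of size at least three, $G$ is the dictator given by the label of the block.
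\item On a block of size two, and on a selected link, $G$ agrees with $F$.
\item On every other pair, the member of the earlier block always wins.
\end{itemize}
Then $G\in\cF$. Each of its tiers is contained in a block or in a selected link, and
\begin{equation}\label{eq:ell}
\ell_G(X)\leq\ell(X)+2\leq2\ell(X)
\end{equation}
for every pair $X$. Write $e_X=d_X(F,G)$. If $X$ is not wrong, then $e_X\leq\theta$.

Call a pair {\em short} if $\ell(X)\leq11$ and {\em long} otherwise. Put
\[
Q=\sum_{X\ \mathrm{short}}e_X^3,\qquad L_j=\sum_{X\ \mathrm{long}}\ell(X)^je_X .
\]

\begin{Proposition}\label{prop:main}
For $j=0$ and $j=1$ we have $Q\leq CW_j$ and $L_j\leq CW_j$.
\end{Proposition}

\begin{proof}
{\em Short pairs.} Let $X=\{a,c\}$ be short, with $a<c$ and $e_X>0$. Then $X$ is neither a block nor a selected link, so $G$ uses a simple function on $X$. We choose $b\notin X$, adjacent to $a$ or $c$ in the numbering, as follows.
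\begin{enumerate}
\item If $a$ or $c$ lies in a block of size at least two, take $b$ in such a block.
\item If $\{a\}$ and $\{c\}$ are blocks and $c\geq a+2$, take $b=a+1$.
\item Otherwise $X$ is a link that was not selected. Take $b$ so that it forms, with $a$ or $c$, a selected link of weight at least $e_X$.
\end{enumerate}

Suppose that $t=\{a,b,c\}$ contains no wrong pair, so that $e_X\leq\theta$. In the first case, one of the pairs of $t$ containing $b$ has no arrow, and both of its outcomes have probability greater than $\theta$. In the second case, $a\to b\to c$. In the third case, the selected link has weight between $e_X$ and $\theta$, so both of its outcomes have probability at least $e_X$. In every case Lemma~\ref{lem:rigid} applies and gives $e_X^3\leq K^3p_t$. If $t$ does contain a wrong pair, we use $e_X^3\leq1$.

The triples chosen have diameter at most $11$ in the numbering. Each is chosen at most three times, and each pair lies in at most $22$ of them. Hence, by~(\ref{eq:cover}),
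\[
Q\leq66M_0+K^3\min\{66W_0,\,3W_1\}.
\]
Since $M_0\leq M_j\leq135W_j/\tau$, this gives $Q\leq CW_j$.

\medskip\noindent
{\em Long pairs.} Let $X=\{a,c\}$ be long, with $a<c$. The blocks from that of $a$ to that of $c$ form an interval of $\ell(X)$ alternatives. Delete its first $\lfloor\ell(X)/3\rfloor$ elements, its last $\lfloor\ell(X)/3\rfloor$ elements, and $a$ and $c$. Call the remaining set $B(X)$. Then $|B(X)|\geq\ell(X)/3-2\geq\ell(X)/6$. For $b\in B(X)$, each of the pairs $Y=\{a,b\}$ and $Y=\{b,c\}$ satisfies
\begin{equation}\label{eq:scale}
4\leq\ell(X)/3<\ell(Y)\leq\ell(X).
\end{equation}

In particular, no pair in $\{a,b,c\}$ is a block or a selected link. So the restriction of $G$ to this triple depends on at most one voter. We check that Lemma~\ref{lem:middle} applies to it. If the three blocks are distinct, then $b$ is always in the middle. If all three coincide, the voter can put $b$ in the middle with either order of $a$ and $c$. If $b$ shares a block with just one of $a$ and $c$, then putting $b$ in the middle of the outcome prescribes only the voter's preference on that one pair. This is compatible with either preference on $\{a,c\}$.

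Averaging Lemma~\ref{lem:middle} over $b\in B(X)$ gives
\begin{equation}\label{eq:average}
\ell(X)^je_X\leq6\,\ell(X)^{j-1}\sum_{b\in B(X)}\Big(12p_{abc}+2^{11}\big(e_{ab}^3+e_{bc}^3\big)\Big).
\end{equation}
We sum this over all long $X$. A given pair $Y$ occurs as $\{a,b\}$ or $\{b,c\}$ for at most $12\ell(Y)$ choices of $(X,b)$. Indeed, there are two choices of $b\in Y$. The other member of $Y$ belongs to $X$, and by~(\ref{eq:scale}) the second member of $X$ is within distance $3\ell(Y)$ of it. In each occurrence $\ell(X)^{j-1}\leq\ell(Y)^{j-1}$. So the cubic terms contribute at most
\[
72\cdot2^{11}\sum_Y\ell(Y)^je_Y^3\leq2^{18}\big(11Q+M_j+\theta^2L_j\big).
\]
Here we have separated the short pairs, the long wrong pairs, and the remaining pairs.

For $j=1$, the terms $p_{abc}$ contribute at most $216W_1$, because each triple occurs at most three times. For $j=0$ we use $p_{abc}\leq w_{ac}+w_{ab}+w_{bc}$. By $|B(X)|\leq\ell(X)$ and the count above, the contribution is at most $72(W_0+12W_0)=936W_0$. Since $2^{18}\theta^2=1/4$, in both cases
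\[
L_j\leq936W_j+2^{18}(11Q+M_j)+\tfrac14L_j .
\]
The bounds on $Q$ and $M_j$ now give $L_j\leq CW_j$.
\end{proof}

By~(\ref{eq:count}) and H\"older's inequality, Proposition~\ref{prop:main} implies that for $j=0,1$,
\begin{equation}\label{eq:short}
\sum_{X\ \mathrm{short}}e_X\leq(11k)^{2/3}Q^{1/3}\leq Ck^{2/3}W_j^{1/3}.
\end{equation}
Add the bound on $L_0$ and divide by $\binom k2\geq k^2/3$. We conclude that for every IIA constitution $F$ and every cover with average weight $\bar w=W_0/\binom k2$,
\begin{equation}\label{eq:key}
d(F,\cF)\leq C\Big(\bar w+(\bar w/k^2)^{1/3}\Big).
\end{equation}

\subsection{Completing the Proofs}
We first prove Theorem~\ref{thm:linear}.
\begin{proof}
The upper bound holds because $\cF$ is contained in both $\cI$ and $\cT$.

For the lower bound, put $\gamma=d(F,\cI)+d(F,\cT)$, and let $F'\in\cI$ and $H\in\cT$ be nearest to $F$. A triple that is cyclic in $F'(\sigma)$ contains a pair on which $F'(\sigma)$ and $H(\sigma)$ differ. Hence $w_X=d_X(F',H)$ is a cover for $F'$, and $\bar w\leq\gamma$. By~(\ref{eq:key}),
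\[
\eps\leq\gamma+d(F',\cF)\leq C\big(\gamma+(\gamma/k^2)^{1/3}\big).
\]
One of $\gamma$ and $(\gamma/k^2)^{1/3}$ is therefore at least $\eps/(2C)$, as required.
\end{proof}

Next we prove Theorem~\ref{thm:triples}.
\begin{proof}
Write $\delta=\delta(F)$, so that $W_1=\delta\binom k3$. Apply Proposition~\ref{prop:main} with $j=1$ and any cover. By~(\ref{eq:ell}) and~(\ref{eq:short}),
\[
k\binom k2\lambda\leq2L_1+22\sum_{X\ \mathrm{short}}e_X\leq C\big(W_1+k^{2/3}W_1^{1/3}\big).
\]
Thus $\lambda\leq C(\delta+(\delta/k^4)^{1/3})$, which gives the lower bound in terms of $\lambda$.

By~(\ref{eq:count}), $L_0\leq km+L_1/m$ for every $m>0$, so $L_0\leq2\sqrt{kL_1}\leq C\sqrt{kW_1}$. Together with~(\ref{eq:short}), this yields $\eps\leq C(\sqrt\delta+(\delta/k)^{1/3})$, which gives the lower bound in terms of $\eps$.

For the upper bound, fix any $G\in\cF$ and a profile $\sigma$, and number the alternatives in the order $G(\sigma)$. Call a pair $\{u,v\}$ {\em reversed} if $F(\sigma)$ and $G(\sigma)$ disagree on it. Its {\em length} $|u-v|$ is at most $\ell_G(\{u,v\})$. In a cyclic triple $u<v<z$, either $\{u,z\}$ is reversed, or both $\{u,v\}$ and $\{v,z\}$ are. Charge the triple to $\{u,z\}$ in the first case, and to a longest one of the two reversed pairs in the second. A pair of length $h$ receives at most $h$ charges of the first kind and at most $2h$ of the second. Taking expectations,
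\[
\delta\binom k3\leq3\sum_X\ell_G(X)\,d_X(F,G).
\]
Minimizing over $G$ gives $\delta\leq9k\lambda/(k-2)\leq27\lambda$.
\end{proof}

Finally we prove Theorem~\ref{thm:typical}.
\begin{proof}
For each profile choose a largest family of cyclic triples of $F(\sigma)$ in which no two share a pair, and let $\nu$ be its size. Let $w_X$ be the probability that $X$ lies in a triple of this family. By maximality, every cyclic triple shares a pair with a member of the family. So $w$ is a cover, and $W_0=3\E\nu$. Since $\eps\geq1/k$, inequality~(\ref{eq:key}) gives $\E\nu\geq c_0\eps k^2$.

Generate the profile from independent uniform vectors $U_a\in[0,1]^n$, $a\in A$. Voter $i$ ranks the alternatives by their $i$th coordinates, with ties resolved in a fixed order. Let $\nu_a$ be defined like $\nu$ for the restriction of $F(\sigma)$ to $A\setminus\{a\}$. By IIA, $\nu_a$ does not depend on $U_a$.

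The difference $\nu-\nu_a$ is nonnegative and is at most the number of triples in the chosen family that contain $a$. Hence $\nu-\nu_a\leq k$ and $\sum_a(\nu-\nu_a)\leq3\nu$. Proposition~\ref{prop:MR}, with $Z=\nu/k$ and $u=\E Z/2$, gives
\[
\P[\nu\leq\E\nu/2]\leq\exp\Big(-\frac{3\,\E\nu}{76k}\Big).
\]
The theorem follows.
\end{proof}

\section{The Examples}
We now prove Theorem~\ref{thm:examples}. In both constructions we choose $3\leq s\leq k$ and form $m=\lfloor k/s\rfloor$ groups of $s$ alternatives. The groups, and the leftover alternatives, are placed in a fixed order, and $F$ follows this order on every pair that does not lie inside a group. Every cyclic triple then lies inside a group.

\subsection{Large Distances}
Suppose that $k\eps\geq1/20$. Take $s=\max\{3,\lceil8k\eps\rceil+1\}$. Then $s\leq k$ because $\eps\leq1/20$, and $s\leq8k\eps+3\leq68k\eps$. Let there be three voters, and decide each pair inside a group by majority.

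The fraction of pairs that lie inside a group is at most $s/k$, and the fraction of such triples is at most $(s/k)^2$. Hence $d(F,\cT)\leq68\eps$ and $\delta(F)\leq(68\eps)^2$.

Let $G\in\cF$. On any triple, $G$ is a dictator or is constant on two pairs. Majority of three is at distance at least $1/4$ from each $\pm x_i$, and at distance $1/2$ from the constants. So the three values $d_X(F,G)$ on a triple inside a group sum to at least $3/4$. It follows that their average over the pairs of a group is at least $1/4$. Since $m\geq k/(2s)$,
\[
d(F,G)\geq\frac m4\binom s2\binom k2^{-1}\geq\frac{s-1}{8(k-1)}\geq\eps .
\]

\subsection{Small Distances}
Suppose that $k\eps<1/20$. Take $s=3$, so that $k/5\leq m\leq k/3$. Choose $z$ so that a standard Gaussian exceeds $z$ with probability $3k\eps$. Since $3k\eps<0.15$, we have $1\leq z\leq\sqrt{2\log(1/(k\eps))}$.

On each group $\{a,b,c\}$ use Keller's threshold rule:
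\begin{itemize}
\item $a$ always beats $c$;
\item $b$ beats $a$ exactly when $\sum_ix_i^{b>a}>z\sqrt n$;
\item $c$ beats $b$ exactly when $\sum_ix_i^{c>b}>z\sqrt n$.
\end{itemize}
Let $q$ be the common probability of the two threshold events, and let $p$ be the probability that both occur. The group is cyclic exactly when both occur, and one reversal then repairs it. Hence
\begin{equation}\label{eq:example}
d(F,\cT)\leq mp\binom k2^{-1}\leq\frac pk,\qquad
\delta(F)=mp\binom k3^{-1}\leq\frac{9p}{k^2}.
\end{equation}

By the central limit theorem, $q\to3k\eps$ as $n\to\infty$, so $5k\eps/2\leq q\leq1/2$ for large $n$. On a given group, any $G\in\cF$ is a dictator or is constant on one of $\{a,b\}$ and $\{b,c\}$. In the first case $d_{ac}(F,G)=1/2$. In the second case the constant pair has $d_X(F,G)\geq q$. Therefore
\[
d(F,\cF)\geq mq\binom k2^{-1}\geq\frac{2q}{5k}\geq\eps .
\]

It remains to estimate $p$. The signs $x_i^{b>a}$ and $x_i^{c>b}$ have correlation $-1/3$. So $p$ converges to the probability that two standard Gaussians with this correlation both exceed $z$. Their joint density is a constant multiple of $e^{-\psi}$, where $\psi(x,y)=\frac9{16}(x^2+y^2+\frac23xy)$. By convexity,
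\[
\psi(z+u,z+v)\geq\tfrac32z^2+\tfrac32z(u+v).
\]
Integrating over $u,v\geq0$ shows that $p\leq Cz^{-2}e^{-3z^2/2}$ for large $n$. For $z\geq1$, the standard Gaussian tail estimate gives $e^{-z^2/2}\leq Czk\eps$. Thus
\[
p\leq Cz(k\eps)^3\leq C(k\eps)^3\sqrt{\log\tfrac1{k\eps}} .
\]
Substituting this in~(\ref{eq:example}) completes the proof of Theorem~\ref{thm:examples}. \qed

\section{Conclusion and Open Questions}
For uniform voters, Mossel's characterization is linearly stable in Kendall distance down to the scale $1/k$, and not below it. Proposition~\ref{prop:main} locates the obstruction. For an IIA constitution, the cubic behavior known from three alternatives can affect only the $O(k)$ short pairs. On all the other pairs together, the error is linear with no additive term.

The proofs of Theorems~\ref{thm:linear} and~\ref{thm:triples} use only that the voters are independent and that each voter ranks each triple uniformly. These two theorems therefore hold under that weaker assumption. We have not treated biased triples or preferences with ties.

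Two questions remain. For $k\eps\to0$, our lower bounds and examples differ by a factor of order $\sqrt{\log(1/(k\eps))}$. Also, our constants inherit the very large value of $K$ in Theorem~\ref{thm:keller}. It would be interesting to find the best constant in Theorem~\ref{thm:linear} in the limit $k\eps\to\infty$.

\begin{thebibliography}{99}

\bibitem{ACN}
N.~Ailon, M.~Charikar and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
{\em J. ACM}, 55(5), 2008.

\bibitem{AM}
N.~Ailon and M.~Mohri.
Preference-based learning to rank.
{\em Machine Learning}, 80, 2010.

\bibitem{Arrow}
K.~Arrow.
{\em Social Choice and Individual Values}.
Second edition, Wiley, 1963.

\bibitem{FF}
D.~Falik and E.~Friedgut.
Between Arrow and Gibbard--Satterthwaite; a representation theoretic approach.
arXiv:1203.3368, 2012.

\bibitem{Filmus}
Y.~Filmus.
Aggregation of evaluations without unanimity.
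arXiv:2502.20428, 2025.

\bibitem{FS}
J.~Fox and B.~Sudakov.
Unavoidable patterns.
{\em J. Combin. Theory Ser. A}, 115, 2008.

\bibitem{Kalai}
G.~Kalai.
A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem.
{\em Adv. in Appl. Math.}, 29, 2002.

\bibitem{Keller10}
N.~Keller.
On the probability of a rational outcome for generalized social welfare functions on three alternatives.
{\em J. Combin. Theory Ser. A}, 117, 2010. arXiv:0905.4219.

\bibitem{Keller12}
N.~Keller.
A tight quantitative version of Arrow's impossibility theorem.
{\em J. Eur. Math. Soc.}, 14, 2012. Numbering as in arXiv:1003.3956.

\bibitem{MR}
C.~McDiarmid and B.~Reed.
Concentration for self-bounding functions and an inequality of Talagrand.
{\em Random Structures Algorithms}, 29, 2006.

\bibitem{Mossel09}
E.~Mossel.
Arrow's impossibility theorem without unanimity.
arXiv:0901.4727, 2009.

\bibitem{Mossel12}
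E.~Mossel.
A quantitative Arrow theorem.
{\em Probab. Theory Related Fields}, 154, 2012. arXiv:0903.2574.

\bibitem{MOS}
E.~Mossel, K.~Oleszkiewicz and A.~Sen.
On reverse hypercontractivity.
{\em Geom. Funct. Anal.}, 23, 2013. arXiv:1108.1210.

\bibitem{Wilson}
R.~Wilson.
Social choice theory without the Pareto principle.
{\em J. Econom. Theory}, 5, 1972.

\end{thebibliography}
\end{document}
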